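# Iterative proportional fitting by means of the triangle inequality

Claude

*Autonomous unpublished manuscript*

**Abstract** The necessary and sufficient conditions for the convergence of the Iterative Proportional Fitting procedure are derived from one elementary inequality. The data are a finite nonnegative matrix without zero rows or zero columns, and positive target marginals whose totals may differ. The inequality bounds the $L_1$-distance between iterates two steps apart by the decrease of a sum of absolute $2\times2$ determinants. Hence these distances are summable, with a bound that depends on the marginals only. Convergence of the even-step and odd-step subsequences, Pukelsheim's formula for the limiting $L_1$-error, and his five-part convergence theorem follow. The proof is self-contained and uses no entropy, no compactness argument, and no theorem on network flows.

**Keywords** Biproportional fitting · Finite variation · Matrix scaling · Mean difference · Sinkhorn algorithm

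## 1 Introduction

The Iterative Proportional Fitting (IPF) procedure takes a nonnegative $k\times\ell$ matrix $A=((a_{ij}))$ without zero rows or zero columns, together with positive vectors $r=(r_1,\dots,r_k)$ and $s=(s_1,\dots,s_\ell)$. It rescales in turn the columns to have sums $s$ and the rows to have sums $r$, and so generates matrices $A(0),A(1),\dots$. Pukelsheim (2014, Theorem 3) gives five equivalent conditions, the first being convergence of this sequence. He derives them from a formula for the limit of the $L_1$-error

$$f(A(t))=\sum_{i\le k}|a_{i+}(t)-r_i|+\sum_{j\le \ell}|a_{+j}(t)-s_j|,$$

where a plus sign in place of an index means that the index is summed out. The difficult step behind the formula is the convergence of the even-step subsequence, which is quoted there from the entropy analysis of Gietl and Reffel (2013).

We prove the theorem and the formula in full generality, with the difficult step included. The tool is the function

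$$g(X,Y)=\sum_{i,h\le k}\ \sum_{j,m\le\ell}|x_{ij}y_{hm}-x_{hm}y_{ij}|,$$

which measures how far two matrices are from being proportional. Write $\|X\|=\sum_{i,j}|x_{ij}|$. Two applications of the triangle inequality will show that

$$\kappa\,\|A(t)-A(t+2)\|\le g\big(A(t),A(t+1)\big)-g\big(A(t+1),A(t+2)\big),$$

with a constant $\kappa>0$ determined by $r$ and $s$. The right side telescopes. Thus the even-step and odd-step subsequences converge, whether or not a fit exists, and everything else is read off from their limits.

### 1.1 The literature on biproportional fitting

The procedure is usually associated with Deming and Stephan (1940). Convergence proofs that admit zero entries include those of Bacharach (1965), Bregman (1967), Csiszár (1975) and Pretzel (1980); Idel (2016) surveys the subject.

The shortest earlier proof known to us uses entropy. It starts from a matrix $D$ that has the target marginals and vanishes wherever $A$ does. The information divergence between $D$ and $A(t)$ decreases at each step, and Pinsker's inequality converts the decrease into a statement about the $L_1$-error; see Csiszár (1975) and Chakrabarty and Khanna (2021). Compactness and an identification of the accumulation points then give convergence. This part is brief, but it does not cover the whole theorem. The existence of $D$ must still be deduced from the conditions on partial sums of the marginals, for instance by the flow theorem of Gale (1957).

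The error formula also covers the case that no such $D$ exists, which calls for a further argument. Gietl and Reffel (2013) treat this case with the alternating minimization theory of Csiszár and Tusnády (1984), of which Hayashi et al. (2024, Sect. 2.2) give a concise account. Baradat and Ventre (2022) also work with entropy. Brossard and Leuridan (2018) first establish convergence of the row and column divisors, through a theorem on infinite products of stochastic matrices, and then determine the limit matrices with the help of the information divergence.

In the present paper a single inequality replaces all of these tools, and the two cases are never separated. The earlier methods do yield information that ours does not, such as the entropy characterization of the limit, or the rate $O(1/t)$ for the error when a fit exists (Wang 2026).

### 1.2 The literature on dispersion

Evaluated at two successive iterates, $g$ is a weighted form of Gini's mean difference of the current divisors, see (5) below. The idea of letting a mean difference control a total variation is taken from Brossard and Leuridan (2018, Theorem 8 of the arXiv version), who use it for products of doubly stochastic matrices. They show that the dispersion $\sum_{i,h}|v_i-v_h|$ of a vector decreases under such a matrix by at least the $L_1$-length of the move times the smallest diagonal entry. Our Lemma 1 is an inequality of the same type that controls the individual entries of the IPF matrices. To our knowledge this lemma and the bound in Theorem 2 are new.

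The remaining steps streamline known arguments. Once the two subsequences are known to converge, the proof of Lemma 2 is a condensed version of the one in Pukelsheim (2014). Its geometric growth argument also appears in Aas (2014). The proof of Theorem 1 is a logarithm-free variant of the usual uniqueness argument for log-linear models, a topic going back to Birch (1963).

### 1.3 Section overview

Section 2 treats scalings without reference to the iteration. It shows that a biproportional scaling is determined by its marginals (Theorem 1), and proves the basic inequality (Lemma 1). Section 3 applies the inequality to the IPF sequence (Theorem 2), computes the limiting $L_1$-error (Lemma 2), and concludes with the five equivalent conditions (Theorem 3). No result from the literature enters any of the proofs.

## 2 Scalings of rows and columns

We adopt the terminology of Pukelsheim (2014). A *weight matrix* is a nonnegative $k\times\ell$ matrix with positive row sums and positive column sums. A matrix $X$ *preserves the zeros* of $A$ when $a_{ij}=0$ implies $x_{ij}=0$.

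For a row set $I$ and a column set $J$, the symbols $r_I$, $s_J$ and $x_{I\times J}$ denote sums over these sets, and $I'$ and $J'$ denote the complements. The columns reached from $I$ form the set

$$J_A(I)=\{j\le\ell\mid a_{ij}>0\text{ for some }i\in I\}.$$

**Definition 1** A *biproportional scaling* of a weight matrix $A$ is a weight matrix $B$ with entries $b_{ij}=\lim_{n\to\infty}a_{ij}/(\rho_i(n)\sigma_j(n))$, for some positive numbers $\rho_i(n)$ and $\sigma_j(n)$. It is a *biproportional fit* of $A$ to $r$ and $s$ when, in addition, it has row sums $r$ and column sums $s$.

The first theorem entitles us to speak of *the* biproportional fit. It is not needed for anything else.

**Theorem 1** (Uniqueness) *A weight matrix has at most one biproportional scaling with given row sums and column sums.*

*Proof* Let $B$ and $C$ be two such scalings, and let $B(n)$ and $C(n)$ be their approximating matrices from Definition 1. Fix $n$ so large that $b_{ij}(n)-c_{ij}(n)$ has the sign of $b_{ij}-c_{ij}$ in every cell where $B$ and $C$ differ. Since $b_{ij}(n)=c_{ij}(n)u_i/v_j$ for suitable positive numbers $u_i$ and $v_j$, each such cell satisfies $(b_{ij}-c_{ij})(u_i-v_j)>0$. But equality of the marginals gives $\sum_{i,j}(b_{ij}-c_{ij})(u_i-v_j)=0$. So there is no such cell. □

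We turn to the function $g$. It is symmetric in its two arguments, and it is unchanged when both are transposed. For nonnegative matrices it satisfies $0\le g(X,Y)\le 2x_{++}y_{++}$.

**Lemma 1** (Descent) *Let $X$ and $Y$ be weight matrices. Let $Z$ arise by scaling the columns of $Y$ to the column sums of $X$, that is, $z_{ij}=\lambda_jy_{ij}$ with $\lambda_j=x_{+j}/y_{+j}$. Then*

$$g(X,Y)-g(Z,Y)\ \ge\ \sum_{j\le\ell}y_{+j}\sum_{i\le k}|x_{ij}-z_{ij}|.$$

*Proof* We compare the contributions of each ordered pair of columns $(j,m)$ to $g(X,Y)$ and to $g(Z,Y)$. For $j\ne m$ we move both sums inside the absolute value:

$$\sum_{i,h}|x_{ij}y_{hm}-x_{hm}y_{ij}|\ \ge\ |x_{+j}y_{+m}-x_{+m}y_{+j}|=|\lambda_j-\lambda_m|\,y_{+j}y_{+m}=\sum_{i,h}|z_{ij}y_{hm}-z_{hm}y_{ij}|.$$

For $j=m$ the contribution to $g(Z,Y)$ is zero. Here we move only the sum over $h$ inside:

$$\sum_{i,h}|x_{ij}y_{hj}-x_{hj}y_{ij}|\ \ge\ \sum_i|x_{ij}y_{+j}-x_{+j}y_{ij}|=y_{+j}\sum_i|x_{ij}-z_{ij}|.$$

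Summation over all pairs $(j,m)$ proves the lemma. □

## 3 The IPF sequence

From now on $A$ is a weight matrix, and $r$ and $s$ are vectors with positive entries. The totals $r_+$ and $s_+$ are not assumed to be equal.

**Definition 2** The *IPF sequence* begins with $a_{ij}(0)=a_{ij}s_j/a_{+j}$. For $t=0,2,4,\dots$ it continues with

$$a_{ij}(t+1)=\frac{a_{ij}(t)}{\alpha_i(t+1)},\qquad\text{where }\ \alpha_i(t+1)=\frac{a_{i+}(t)}{r_i},\tag{IPF1}$$

$$a_{ij}(t+2)=\frac{a_{ij}(t+1)}{\beta_j(t+2)},\qquad\text{where }\ \beta_j(t+2)=\frac{a_{+j}(t+1)}{s_j}.\tag{IPF2}$$

Thus $A(t)$ has column sums $s$ when $t$ is even, and row sums $r$ when $t$ is odd. Its entries have the form $a_{ij}/(\rho_i(t)\sigma_j(t))$ with positive divisors, so they are positive exactly where those of $A$ are.

**Theorem 2** (Finite variation) *With $\kappa=(\min_i r_i)(\min_j s_j)/\max\{r_+,s_+\}$, the IPF sequence satisfies*

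$$\sum_{t\ge0}\|A(t)-A(t+2)\|\le\frac{2r_+s_+}{\kappa}.$$

*In particular, the limits $B=\lim_{n\to\infty}A(2n)$ and $C=\lim_{n\to\infty}A(2n+1)$ exist.*

*Proof* Put $g_t=g(A(t),A(t+1))$, and let $t$ be even. From $a_{i+}(t)\le s_+$ we get $\alpha_i(t+1)\le s_+/\min_h r_h$, whence $a_{+j}(t+1)\ge s_j(\min_h r_h)/s_+\ge\kappa$. Lemma 1 applies to $X=A(t)$, $Y=A(t+1)$ and $Z=A(t+2)$. Since $g$ is symmetric, it gives

$$\kappa\,\|A(t)-A(t+2)\|\le g_t-g_{t+1}.$$

For odd $t$ the same holds, with the roles of rows and columns exchanged. The right sides telescope, and their partial sums are at most $g_0\le2r_+s_+$. Hence both subsequences are Cauchy sequences. □

Next we consider the $L_1$-error $f$. A step of the procedure moves all entries of a rescaled row or column in the same direction, and their total change is the error of that row or column. Therefore

$$f(A(t))=\|A(t)-A(t+1)\|\qquad\text{for all }t\ge0.\tag{1}$$

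For a row set $I$ we abbreviate

$$\Delta(I)=r_I-s_{J_A(I)}+s_{J_A(I)'}-r_{I'}.$$

**Lemma 2** ($L_1$-error) *The errors $f(A(t))$ are non-increasing in $t$, and*

$$\lim_{t\to\infty}f(A(t))=\max_{I\subseteq\{1,\dots,k\}}\Delta(I).$$

*In particular, $f(A(t))\ge\Delta(I)$ for every step $t$ and every row set $I$.*

*Proof* For even $t$, equation (1) yields

$$f(A(t+1))=\sum_j|a_{+j}(t+1)-a_{+j}(t)|\le\|A(t+1)-A(t)\|=f(A(t)).$$

For odd $t$, use rows in place of columns. Hence the errors decrease to $f(B)$, with $B$ as in Theorem 2.

The matrix $B$ has column sums $s$ and preserves the zeros of $A$. For any row set $I$, with $J=J_A(I)$, it follows that the rows in $I$ add up to $s_J-b_{I'\times J}$ and the other rows to $s_{J'}+b_{I'\times J}$. Thus

$$f(B)\ \ge\ \sum_{i\in I}(r_i-b_{i+})+\sum_{i\in I'}(b_{i+}-r_i)\ =\ \Delta(I)+2b_{I'\times J_A(I)}\ \ge\ \Delta(I).\tag{2}$$

For $I=U=\{i\mid b_{i+}<r_i\}$ the first inequality in (2) is an equality. It remains to show that $b_{U'\times J_A(U)}=0$.

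By Theorem 2 the divisors converge along even $t$, namely $\alpha_i(t+1)\to\gamma_i=b_{i+}/r_i$ and $\beta_j(t+2)\to\delta_j=c_{+j}/s_j$. The relation $a_{ij}(t)=\alpha_i(t+1)\beta_j(t+2)\,a_{ij}(t+2)$ has two consequences:

$$b_{ij}>0\ \Rightarrow\ \gamma_i\delta_j=1,\tag{3}$$

$$a_{ij}>0\ \Rightarrow\ \gamma_i\delta_j\ge1.\tag{4}$$

Indeed, (3) follows by passing to the limit. If (4) failed, the positive numbers $a_{ij}(2n)$ would eventually grow geometrically, although they are bounded by $s_j$.

Now let $j\in J_A(U)$. Some row $i$ has $a_{ij}>0$ and $\gamma_i<1$, so (4) gives $\delta_j>1$. Every row $h\in U'$ has $\gamma_h\ge1$, hence $\gamma_h\delta_j>1$, and (3) gives $b_{hj}=0$. □

We arrive at the convergence theorem, in the form given by Pukelsheim (2014, Theorem 3).

**Theorem 3** (Convergence) *Let $A$ be a weight matrix, and let $r$ and $s$ be positive target marginals. Each of the following conditions implies all the others:*

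(a) *The IPF sequence converges.*

(b) *There is a biproportional fit of $A$ to $r$ and $s$.*

(c) *Some weight matrix $D$ with row sums $r$ and column sums $s$ preserves the zeros of $A$.*

(d) *We have $r_+=s_+$, and $r_I\le s_{J_A(I)}$ for all $I\subseteq\{1,\dots,k\}$.*

(e) *We have $\lim_{t\to\infty}f(A(t))=0$.*

*When they hold, the limit of the IPF sequence is the unique biproportional fit.*

*Proof*

(a) ⇒ (b). The limit equals both $B$ and $C$, so it has column sums $s$ and row sums $r$. Being a limit of matrices with entries $a_{ij}/(\rho_i(t)\sigma_j(t))$, it is a biproportional fit. It is the only one, by Theorem 1.

(b) ⇒ (c). Take the fit for $D$.

(c) ⇒ (d). We have $r_+=d_{++}=s_+$ and $r_I=d_{I\times J_A(I)}\le s_{J_A(I)}$.

(d) ⇒ (e). Since $r_+=s_+$, every row set satisfies $\Delta(I)=2(r_I-s_{J_A(I)})\le0$. By Lemma 2 the nonnegative errors tend to zero.

(e) ⇒ (a). By (1) we have $\|B-C\|=\lim_{n\to\infty}f(A(2n))=0$. Hence the two subsequences have the same limit. □

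We close with an interpretation of $g$, and an example. For even $t$, substitution of (IPF1) into the definition of $g$ gives

$$g\big(A(t),A(t+1)\big)=\sum_{i,h\le k}r_ir_h\,|\alpha_i(t+1)-\alpha_h(t+1)|.\tag{5}$$

For odd $t$ the column divisors take the place of the row divisors. Lemma 1 therefore says that the iterates can change from one full cycle to the next only by reducing the spread of the divisors.

For the example let $r=s=(1,1)$, and let $A$ have entries $a_{11}=a_{12}=a_{21}=1$ and $a_{22}=0$. Then

$$A(t)=\frac1{t+2}\begin{pmatrix}1&t+2\\ t+1&0\end{pmatrix}$$

for even $t$, and $A(t)$ is the transpose of this expression for odd $t$. We find

$$g_t=\frac4{t+2},\qquad\|A(t)-A(t+2)\|=\frac4{(t+2)(t+4)},\qquad\|A(t)-A(t+1)\|=\frac2{t+2}.$$

Lemma 1 holds with equality at every step. The sequence converges, yet the distances between consecutive iterates are not summable. So even when a fit exists, Theorem 2 has to compare iterates two steps apart.
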